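# A short proof of convergence in economic model predictive control with average constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the convergence theorem of Müller, Angeli, Allgöwer, Amrit and Rawlings for economic model predictive control with average constraints. The theorem states that an initially feasible closed loop converges to the optimal steady-state, provided that suitable terminal conditions hold, the accumulated relaxation of the output constraint is bounded, and the system is strictly dissipative with a supply rate containing a multiplier for the average constraints. We join the inputs already applied and the current prediction into one trajectory. The cost of this trajectory never increases, and summing the dissipation inequality along it proves the theorem. Neither a rotated optimization problem nor a Lyapunov-like function of the future closed loop is needed. An example shows that the bound on the accumulated relaxation cannot be dropped.

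*Keywords:* Economic model predictive control, Average constraints, Dissipativity

## 1. Introduction

In economic model predictive control (MPC), the stage cost expresses the cost of operating a plant rather than the distance to a setpoint. The closed loop may therefore never settle, which makes it meaningful to constrain long-run averages of states and inputs. Angeli, Amrit and Rawlings [2] showed how such constraints can be enforced by a time-varying constraint on the predicted outputs. Müller, Angeli, Allgöwer, Amrit and Rawlings [1] extended this scheme to the terminal cost setting of [3].

Without average constraints, strict dissipativity and suitable terminal conditions make the value function of a rotated problem a Lyapunov function [2, 3]. With average constraints, the supply rate contains a multiplier term, and this function need not decrease. In this case, the analysis in [2] gave only $\liminf_{t\to\infty}|x(t)-x_s|=0$, where $x_s$ is the optimal steady-state. Asymptotic convergence is the main theorem of [1] (Theorem 2 there). It is proved by adding to the rotated value function a supremum of partial sums of future closed-loop outputs. Related work treats transient average constraints [4], non-averaged performance [5], and transient average constraints without terminal conditions [6]; see also the survey [7]. We are not aware of an earlier proof of the theorem that is simpler than the one in [1].

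The contribution of this paper (Section 3) is a proof of the same theorem, with no additional assumptions, which consists of one induction and one summation. Recursive feasibility is obtained along the way. In Section 4, we show what remains true when the accumulated relaxation of the output constraint grows like $t^\alpha$ with $0<\alpha<1$.

Both ingredients of the proof are known. Extending a prediction by the terminal controller is the standard MPC argument [8]. Summing a dissipation inequality along a trajectory underlies the steady-state optimality results of [2] and Grüne's turnpike estimate [9, Theorem 5.3]. Closest to our summation is [6, Lemma 1], where this estimate is derived with a multiplier for open-loop trajectories under transient average constraints. It is also noted in [6, Remark 1] that a bound on the accumulated rotated cost yields practical convergence in that setting. Our simplification lies in applying both ingredients to the same trajectory, namely the past followed by the prediction. The output sum of this trajectory already appears in [1, eq. (14)], where the predicted part is then estimated and removed. We keep the predicted part, in the cost as well as in the output, and these estimates become unnecessary.

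## 2. Preliminaries and problem setup

### 2.1. Notation

We write $\mathbb{I}_{\geq 0}$ for the nonnegative integers, $|\cdot|$ for the Euclidean norm, and $\oplus$ for the Minkowski sum of sets. An empty Minkowski sum equals $\{0\}$. For a set $A$ and a vector $y$, let $A-y:=\{a-y: a\in A\}$. Inequalities between vectors are componentwise, and $0^0:=1$.

### 2.2. Problem formulation

The setting is that of [1, Sections 2 and 4]. The system is

$$x(t+1)=f(x(t),u(t)),\qquad x(0)=x_0, \tag{1}$$

with $x\in\mathbb{X}\subseteq\mathbb{R}^n$ and $u\in\mathbb{U}\subseteq\mathbb{R}^m$. The pairs $(x,u)$ must lie in a compact set $\mathbb{Z}\subseteq\mathbb{X}\times\mathbb{U}$, whose (compact) projection on $\mathbb{X}$ is denoted by $\mathbb{Z}_{\mathbb{X}}$. The asymptotic averages of an output $h(x,u)\in\mathbb{R}^p$ are to lie in

$$\mathbb{Y}:=\{y\in\mathbb{R}^p: y\leq 0\}.$$

The maps $f$ and $h$, the stage cost $\ell:\mathbb{Z}\to\mathbb{R}$ and the terminal cost $V_f:\mathbb{X}\to\mathbb{R}$ are continuous. Let $(x_s,u_s)$ minimize $\ell$ over all $(x,u)\in\mathbb{Z}$ with $x=f(x,u)$ and $h(x,u)\in\mathbb{Y}$, and put $\ell_s:=\ell(x_s,u_s)$.

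Given a horizon $N\geq1$ and compact terminal regions $\mathbb{X}_f(t)\subseteq\mathbb{X}$, the controller solves at time $t$ the problem

$$\min_{u(0|t),\dots,u(N-1|t)}\ \sum_{k=0}^{N-1}\ell(x(k|t),u(k|t))+V_f(x(N|t)) \tag{2}$$

subject to

$$x(k+1|t)=f(x(k|t),u(k|t)),\quad (x(k|t),u(k|t))\in\mathbb{Z},\quad 0\leq k<N, \tag{3a}$$

$$x(0|t)=x(t),\qquad x(N|t)\in\mathbb{X}_f(t), \tag{3b}$$

$$\sum_{k=0}^{N-1}h(x(k|t),u(k|t))\in\mathbb{Y}_t. \tag{3c}$$

The first element of a minimizer is applied to (1) as $u(t)$. The output sets are generated by

$$\mathbb{Y}_0=\mathbb{Y}_{00}\oplus N\mathbb{Y},\qquad \mathbb{Y}_{t+1}=\big(\mathbb{Y}_t\oplus\mathbb{Y}\oplus\overline{\mathbb{Y}}(t)\big)-h(x(t),u(t)),$$

where $\mathbb{Y}_{00}$ is a compact set containing $h(x_s,u_s)$ and the sets $\overline{\mathbb{Y}}(t)\subseteq\mathbb{R}^p$ relax the constraint. Since $N\mathbb{Y}=\mathbb{Y}\oplus\mathbb{Y}=\mathbb{Y}$, this means

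$$\mathbb{Y}_t=\mathbb{S}_t-\sum_{k=0}^{t-1}h(x(k),u(k)),\qquad \mathbb{S}_t:=\mathbb{Y}_{00}\oplus\mathbb{Y}\oplus\bigoplus_{k=0}^{t-1}\overline{\mathbb{Y}}(k). \tag{4}$$

As in [1], the definition of the controller presupposes that the minimum is attained whenever the problem is feasible. This is automatic if the sets $\overline{\mathbb{Y}}(t)$ are compact. If there are several minimizers, any of them may be chosen.

## 3. Convergence under strict dissipativity

The following hypotheses are Assumptions 1, 2, 3 and 5 of [1].

**Assumption 1.** *There is a map $\kappa_f:\mathbb{X}\to\mathbb{U}$ such that, for all $t\in\mathbb{I}_{\geq0}$ and $x\in\mathbb{X}_f(t)$, (i) $(x,\kappa_f(x))\in\mathbb{Z}$, (ii) $f(x,\kappa_f(x))\in\mathbb{X}_f(t+1)$, and (iii)*

$$\ell(x,\kappa_f(x))-\ell_s+V_f(f(x,\kappa_f(x)))\leq V_f(x).$$

**Assumption 2.** *For all $t\in\mathbb{I}_{\geq0}$ and $x\in\mathbb{X}_f(t)$, we have $h(x,\kappa_f(x))\in\mathbb{Y}\oplus\overline{\mathbb{Y}}(t)$.*

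**Assumption 3.** *For some $\alpha\in[0,1)$ and some compact set $\overline{\mathbb{Y}}$, we have $\bigoplus_{k=0}^{t}\overline{\mathbb{Y}}(k)\subseteq t^\alpha\,\overline{\mathbb{Y}}$ for all $t\in\mathbb{I}_{\geq0}$.*

**Assumption 4.** *There are a multiplier $\bar\lambda\in[0,\infty)^p$, a bounded function $\lambda:\mathbb{Z}_{\mathbb{X}}\to\mathbb{R}$, and a continuous function $\rho:\mathbb{Z}_{\mathbb{X}}\to[0,\infty)$ vanishing exactly at $x_s$, such that*

$$\rho(x)\leq \ell(x,u)-\ell_s+\bar\lambda^Th(x,u)+\lambda(x)-\lambda(f(x,u)) \tag{5}$$

*for all $(x,u)\in\mathbb{Z}$ with $f(x,u)\in\mathbb{Z}_{\mathbb{X}}$.*

Assumption 4 is strict dissipativity with supply rate $\ell-\ell_s+\bar\lambda^Th$. The storage function $\lambda$ need not be continuous.

**Theorem 1 (Convergence with average constraints, [1, Theorem 2]).** *Let problem (2)–(3) be feasible at $t=0$, and let Assumptions 1–4 hold with $\alpha=0$. Then the problem is feasible for all $t\in\mathbb{I}_{\geq0}$, and the closed loop satisfies $\sum_{t=0}^\infty\rho(x(t))<\infty$ and $\lim_{t\to\infty}x(t)=x_s$.*

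**Proof:** Define a *$t$-path* to be a trajectory of (1) of length $T=t+N$, with states $z_0=x_0,z_1,\dots,z_T$ and inputs $v_0,\dots,v_{T-1}$, such that

$$(z_k,v_k)\in\mathbb{Z}\ \ (0\le k<T),\qquad z_T\in\mathbb{X}_f(t),\qquad \sum_{k=0}^{T-1}h(z_k,v_k)\in\mathbb{S}_t.$$

Its cost is

$$J:=\sum_{k=0}^{T-1}\big(\ell(z_k,v_k)-\ell_s\big)+V_f(z_T).$$

Place the applied inputs $u(0),\dots,u(t-1)$ in front of the predicted ones. By (4), problem (2)–(3) at time $t$ then amounts to minimizing $J$ over the $t$-paths that begin with these inputs. Let $P_t$ be the minimizing path chosen by the controller.

The path $P_0$ exists by hypothesis. Given $P_t$, append to it the input $\kappa_f(z_T)$. The result is a $(t+1)$-path, by Assumptions 1(i), 1(ii) and 2 and the identity $\mathbb{S}_{t+1}=\mathbb{S}_t\oplus\mathbb{Y}\oplus\overline{\mathbb{Y}}(t)$. It begins with $u(0),\dots,u(t)$, and by Assumption 1(iii) its cost is at most $J(P_t)$. By induction, the problem is always feasible and

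$$J(P_t)\leq J(P_0)\qquad\text{for all } t\in\mathbb{I}_{\geq0}. \tag{6}$$

All states of $P_t$ lie in $\mathbb{Z}_{\mathbb{X}}$ (the last one by Assumption 1(i)), and $z_k=x(k)$ for $k\leq t$. Summing (5) along $P_t$ and using (6) gives

$$\begin{aligned}
\sum_{k=0}^{t}\rho(x(k))\leq\sum_{k=0}^{T-1}\rho(z_k)
&\leq J(P_t)+\lambda(x_0)-(\lambda+V_f)(z_T)+\bar\lambda^T\sum_{k=0}^{T-1}h(z_k,v_k)\\
&\leq J(P_0)+\lambda(x_0)-\inf_{\mathbb{Z}_{\mathbb{X}}}(\lambda+V_f)+\sup_{y\in\mathbb{S}_t}\bar\lambda^Ty .
\end{aligned} \tag{7}$$

The infimum is finite, since $\lambda$ is bounded and $V_f$ is continuous on the compact set $\mathbb{Z}_{\mathbb{X}}$. The supremum is bounded above uniformly in $t$, since $\bar\lambda^Ty\leq0$ on $\mathbb{Y}$ and, for $\alpha=0$, the rest of the sum defining $\mathbb{S}_t$ stays in a fixed bounded set.

Hence $\sum_t\rho(x(t))<\infty$, and so $\rho(x(t))\to0$. Every limit point of $x(\cdot)$ in the compact set $\mathbb{Z}_{\mathbb{X}}$ is therefore a zero of $\rho$, which proves $x(t)\to x_s$. □

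**Remark 1.** *The proof in [1] uses the same candidate input for recursive feasibility and the same final step from $\rho(x(t))\to 0$ to $x(t)\to x_s$. In between, it requires:*

- *rotated stage and terminal costs, the equivalence of the rotated and original problems, and the rotated terminal inequality;*
- *upper and lower bounds on the rotated value function;*
- *an estimate removing the predicted outputs from the output constraint;*
- *the function $w(t)=\sup_{M\geq0}\sum_{k=t}^{t+M}\bar\lambda^Th(x(k),u(k))$, together with its finiteness, a lower bound, and an estimate of its increments.*

*Here, (6) and (7) replace all of these steps. In particular, no bound on $\ell$ or $h$ is used.* □

**Remark 2.** *Optimality enters only through (6). The conclusion thus persists if, at each time $t\geq1$, the solver returns any feasible sequence costing no more than the shifted previous solution extended by $\kappa_f$. This is the familiar principle of suboptimal MPC [10].* □

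## 4. Growing relaxations of the output constraint

It is observed in [1, Remark 9] that the Lyapunov-like argument breaks down for $\alpha>0$. Inequality (7) was derived without Assumption 3, so it still bounds the time spent away from $x_s$.

**Corollary 1.** *Let problem (2)–(3) be feasible at $t=0$, and let Assumptions 1–4 hold with $0<\alpha<1$. Then, for every $\varepsilon>0$,*

$$\operatorname{card}\{0\leq k\leq t:\ |x(k)-x_s|\geq\varepsilon\}=O(t^\alpha)\qquad\text{as } t\to\infty. \tag{8}$$

*In particular, these times have density zero, which is essential convergence in the sense of [1, Definition 2].*

**Proof:** By (4) and Assumption 3, the right-hand side of (7) is at most $c(1+t^\alpha)$ for some constant $c$. By compactness, there is $\delta>0$ such that $\rho(x)\geq\delta$ for all $x\in\mathbb{Z}_{\mathbb{X}}$ with $|x-x_s|\geq\varepsilon$. The cardinality in (8) is therefore at most $c(1+t^\alpha)/\delta$. □

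The next example shows that, for every $\alpha\in(0,1)$, the order in (8) is attained and asymptotic convergence can fail.

**Example 1:** Let $\mathbb{X}=\mathbb{U}=\mathbb{R}$, $\mathbb{Z}=[-1,1]^2$, $x_0=0$, and

$$f(x,u)=u,\qquad \ell(x,u)=-u^2,\qquad h(x,u)=u^2.$$

Then $(x_s,u_s)=(0,0)$, and (5) holds with equality for $\bar\lambda=2$ and $\lambda(x)=\rho(x)=x^2$. Choose $N=1$, $V_f\equiv0$, $\kappa_f\equiv0$, $\mathbb{X}_f(t)=[-1,1]$, $\mathbb{Y}_{00}=\{0\}$ and $\overline{\mathbb{Y}}(t)=[0,e_t]$, where

$$e_0:=0,\qquad e_t:=\lfloor t^\alpha\rfloor-\lfloor(t-1)^\alpha\rfloor\in\{0,1\}\quad(t\geq1).$$

Assumptions 1 and 2 hold because $f$, $\ell$ and $h$ vanish for $u=0$. Assumption 3 holds with $\overline{\mathbb{Y}}=[0,1]$ because $\sum_{k=0}^te_k=\lfloor t^\alpha\rfloor$.

At time $t$, the controller maximizes $u(t)^2$ subject to $|u(t)|\leq1$ and $\sum_{k=0}^{t}u(k)^2\leq\sum_{k=0}^{t-1}e_k$. By induction, $u(0)=0$ and $u(t+1)^2=e_t$, so that $x(1)=0$ and $|x(t+2)|=e_t$. Thus, for $t\geq2$, exactly $\lfloor(t-2)^\alpha\rfloor$ of the states $x(0),\dots,x(t)$ are at distance one from $x_s$.

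## 5. Conclusions

We reproved the convergence theorem of [1] by viewing the controller as repeatedly extending and improving a single trajectory that starts at the initial state. The terminal conditions keep the cost of this trajectory from increasing, the output constraint with bounded accumulated relaxation bounds its output sum from above, and strict dissipativity turns these two bounds into convergence. If the relaxation grows like $t^\alpha$ with $0<\alpha<1$, the same inequality gives essential convergence, while asymptotic convergence may fail.

## References

[1] M. A. Müller, D. Angeli, F. Allgöwer, R. Amrit, J. B. Rawlings, Convergence in economic model predictive control with average constraints, Automatica 50 (12) (2014) 3100–3111. Statement and equation numbers refer to the manuscript version.

[2] D. Angeli, R. Amrit, J. B. Rawlings, On average performance and stability of economic model predictive control, IEEE Transactions on Automatic Control 57 (7) (2012) 1615–1626.

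[3] R. Amrit, J. B. Rawlings, D. Angeli, Economic optimization using model predictive control with a terminal cost, Annual Reviews in Control 35 (2011) 178–186.

[4] M. A. Müller, D. Angeli, F. Allgöwer, Transient average constraints in economic model predictive control, Automatica 50 (11) (2014) 2943–2950.

[5] P. N. Köhler, M. A. Müller, F. Allgöwer, Transient performance of economic model predictive control with average constraints, in: Proceedings of the 56th IEEE Conference on Decision and Control, 2017.

[6] M. Rosenfelder, J. Köhler, F. Allgöwer, Stability and performance in transient average constrained economic MPC without terminal constraints, arXiv:1911.03210.

[7] T. Faulwasser, L. Grüne, M. A. Müller, Economic nonlinear model predictive control, Foundations and Trends in Systems and Control 5 (1) (2018) 1–98.

[8] J. B. Rawlings, D. Q. Mayne, Model Predictive Control: Theory and Design, Nob Hill Publishing, Madison, WI, 2009.

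[9] L. Grüne, Economic receding horizon control without terminal constraints, Automatica 49 (3) (2013) 725–734.

[10] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings, Suboptimal model predictive control (feasibility implies stability), IEEE Transactions on Automatic Control 44 (3) (1999) 648–654.
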